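# A Short Proof of Asymptotic Normality in the Mutual Influence Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we give a short proof of the main theorem of Fan, Lan, Zou and Tsai on mutual influence regression. The theorem states that the quasi-maximum likelihood estimator is asymptotically normal when $n$ actors are observed for $T$ periods and the number of similarity matrices is $d=o\{(nT)^{1/4}\}$. Our proof needs one lemma, a bound on the cumulants of a quadratic form that follows from counting connected graphs. The second cumulant controls the score and the Hessian, and the higher cumulants give normality. No martingale limit theorem or exact moment formula is used, and the Hessian is never computed. As in the original proof, the estimator is a local maximizer, and the errors are independent when $T$ stays bounded. Two examples show that neither convention can be dropped.

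**Key Words:** Cumulants; Mutual Influence Matrix; Quadratic Forms; Quasi-Maximum Likelihood; Spatial Autoregressive Model

## 1. Introduction

When the actors in a sample affect one another, their responses are dependent, and the score of a likelihood is no longer a sum of independent contributions from the actors. Spatial autoregressions are a standard description of such dependence. Lee (2004) developed their quasi-likelihood theory for one weight matrix. Gupta and Robinson (2018) let the number of matrices increase with the sample size, and Gupta (2021) studied Newton-step estimators in that setting.

Let $Y_t\in\mathbb R^n$ collect the responses of $n$ actors at time $t$. Fan et al. (2022, 2024) introduced the mutual influence regression (MIR) model
$$Y_t=B_tY_t+\epsilon_t,\qquad B_t=\lambda_1W_1^{(t)}+\cdots+\lambda_dW_d^{(t)},\qquad t=1,\dots,T,\tag{1.1}$$
in which the weight matrices $W_k^{(t)}$ are built from attributes of the actors. Their main result, Theorem 1, is the asymptotic normality of the quasi-maximum likelihood estimator (QMLE) as $nT\to\infty$, with $d$ allowed to diverge. We follow the numbering of their 2022 version.

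Their proof has four ingredients. The first is the central limit theorem of Kelejian and Prucha (2001) for quadratic forms, which rests on martingale theory. The second is a set of moment formulas adapted from Chen et al. (2010). The third is a block-by-block calculation of the Hessian. The fourth is a pair of Taylor expansions, one for consistency and one for normality, whose remainders are declared negligible without an explicit bound. This leads to two questions: (i) How much of this machinery does the theorem need? (ii) Why are the remainders negligible when $d$ diverges?

This article answers both. For (i), we replace the first three ingredients by the inequality
$$|\kappa_r(\epsilon^\top A\epsilon)|\le C_r\,nT\,\|A\|_*^r.\tag{1.2}$$
Here $\epsilon$ stacks the errors, $\kappa_r$ is the $r$-th cumulant, and $\|A\|_*$ is the largest absolute row or column sum of $A$. The inequality is proved in full in Appendix A. It suits the problem because Fan et al. already assume bounded row and column sums and moments of every order.

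For (ii), we work on one ball around the true parameter, with radius $\rho$ between the orders $\sqrt{d/(nT)}$ and $d^{-3/2}$. Such a radius exists exactly when $d=o\{(nT)^{1/4}\}$. On this ball the Hessian is nearly constant. A single identity for the gradient then gives the existence, the rate and the linear expansion of the estimator.

The tools are classical. Proving normality by discarding disconnected terms in a cumulant is the method of Janson (1988); see also Féray (2018), and see Avram et al. (2008) for diagram expansions of quadratic forms. Controlling a local root by bounds on third derivatives goes back to Cramér (1946), and Fan and Peng (2004) used it in diverging dimension. Our contribution is to show that these two elementary arguments prove the whole MIR theorem at its stated rate.

Section 2 states the theorem, Section 3 examines the two conventions on which it depends, and Section 4 concludes. The proofs are in the Appendices, of which A and B contain the complete proof of the main theorem.

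## 2. Mutual Influence Regression Model and Estimation

### 2.1. Model and Notation

In Fan et al. (2022), an attribute with values $z_1,\dots,z_n$ gives two distinct actors the similarity $\exp\{-(z_i-z_j)^2\}$ if $|z_i-z_j|$ is below a threshold, and 0 otherwise. For a discrete attribute, the similarity is the indicator of a common class. Dividing each row by its sum gives $W_k^{(t)}$. The attributes are exogenous, and the weights are treated as nonrandom.

Put $N=nT$, and stack the $Y_t$ and $\epsilon_t$ into $Y,\epsilon\in\mathbb R^N$. Define
$$W_k=\mathrm{diag}(W_k^{(1)},\dots,W_k^{(T)}),\qquad \Delta(\lambda)=I_N-\sum_{k=1}^d\lambda_kW_k .$$
The parameter is $\theta=(\lambda^\top,\sigma^2)^\top$, where $\sigma^2$ is the error variance, and its true value is $\theta_0=(\lambda_0^\top,\sigma_0^2)^\top$. Model (1.1) then reads $\Delta(\lambda_0)Y=\epsilon$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the $\ell_1$ norm of a vector, and $\|\cdot\|_F$ for the Frobenius norm. For an $m\times m$ matrix $A=(a_{ij})$, let $s(A)=(A+A^\top)/2$ and
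$$\|A\|_*=\max\Big\{\max_i\sum_j|a_{ij}|,\ \max_j\sum_i|a_{ij}|\Big\}.$$
This norm is submultiplicative and invariant under transposition. It satisfies $\|A\|\le\|A\|_*$ and $|\mathrm{tr}(A)|\le m\|A\|_*$.

### 2.2. Parameter Estimation

The Gaussian quasi-loglikelihood is
$$\ell(\theta)=-\frac N2\log(2\pi\sigma^2)+\log|\det\Delta(\lambda)|-\frac{\|\Delta(\lambda)Y\|^2}{2\sigma^2}.$$
It is defined on $\Theta=\{\theta:\|\lambda\|_1<1-\varsigma,\ \sigma^2>0\}$, for a small constant $\varsigma>0$. Let $\rho=\rho_N$ be any sequence such that
$$\sqrt{d/N}=o(\rho)\qquad\text{and}\qquad d^{3/2}\rho\to0.\tag{2.1}$$
When $d=o(N^{1/4})$, one may take $\rho=d^{-1/2}N^{-1/4}$. Let $\hat\theta$ maximize $\ell$ over the ball $\mathcal B=\{\theta:\|\theta-\theta_0\|\le\rho\}$. The matrices $\mathcal I=\mathcal I(\theta_0)$ and $\mathcal J=\mathcal J(\theta_0)$ below are those of Condition (C4).

**Theorem 1.** *Assume Conditions (C1)–(C5) in Appendix A, and let $nT\to\infty$.*

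*(i) With probability tending to 1, $\hat\theta$ is the unique maximizer of $\ell$ on $\mathcal B$, is interior to $\mathcal B$, and is the only stationary point there. Moreover, $\|\hat\theta-\theta_0\|=O_p(\sqrt{d/N})$ and*
$$\Big\|\sqrt{N/d}\;\mathcal I(\hat\theta-\theta_0)-\frac1{\sqrt{Nd}}\frac{\partial\ell(\theta_0)}{\partial\theta}\Big\|\to_p0.\tag{2.2}$$

*(ii) Let $D$ be an $M\times(d+1)$ matrix with $M$ fixed, $\|D\|=O(1)$ and $d^{-1}D\mathcal JD^\top\to G$. If the coordinates of $\epsilon_t$ are independent, or if $T\to\infty$, then*
$$\sqrt{nT/d}\;D\,\mathcal I(\hat\theta-\theta_0)\to_d N(0,G).$$

Part (ii) is Theorem 1 of Fan et al. (2022). The matrix $G$ may be singular. By part (i), two radii satisfying (2.1) give the same estimator with probability tending to 1. In the same sense, $\hat\theta$ equals any stationary point at distance $o_p(d^{-3/2})$ from $\theta_0$. This includes the $\sqrt{N/d}$-consistent local maximizer constructed in the original proof.

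Theorem 2 of Fan et al. follows at once. It concerns $\hat B_t=\sum_k\hat\lambda_kW_k^{(t)}$.

**Theorem 2.** *Under Conditions (C1)–(C5), $\max_{t\le T}\|\hat B_t-B_t\|=O_p(d/\sqrt{nT})$.*

## 3. Local Maximization and Independence

The wording of Fan et al. (2022) is broader than their argument in two places. First, they introduce the QMLE as a maximizer over $\Theta$, while their Appendix B treats a local maximizer near $\theta_0$. Second, their Condition (C1) calls the errors iid, but across actors it spells out only the factorization of moments up to order eight. Their Lemma 1, which supplies normality, requires independent coordinates.

Theorem 1 covers the setting of their argument, and it also covers the weaker reading of (C1) whenever $T\to\infty$. The next result shows that the remaining broader readings are false.

**Proposition 1.** *(i) There is an MIR design with independent normal errors in which two distinct parameter values both satisfy (C1)–(C5) and give the data the same distribution. Hence no estimator, and in particular no choice of global maximizer, is consistent at both.*

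*(ii) There is an MIR design with $T=d=1$ that satisfies (C1)–(C5), with dependent errors, in which $\sqrt n(\hat\lambda-\lambda_0)$ is not asymptotically centered normal.*

In one common case, local and global maximization agree.

**Proposition 2.** *Suppose that every $W_k^{(t)}$ is symmetric, as happens when all attributes are discrete. Under (C1)–(C5), $\hat\theta$ is the unique maximizer of $\ell$ over $\Theta$ with probability tending to 1.*

Neither proposition is used in the proof of Theorem 1.

## 4. Conclusion

We have derived the asymptotic normality of the QMLE in the MIR model from one counting lemma and one uniform bound on the Hessian. The only limit theorems for distributions that enter are the method of moments and, for dependent coordinates, Lyapunov's theorem. The method of moments uses error moments of all orders, whereas Kelejian and Prucha (2001) need only slightly more than four. This costs nothing here, since Condition (C1) provides all of them. We have not treated the selection criterion, the adequacy test or the extended models of Fan et al. (2022). The case of endogenous weights is a natural next question, because the matrix in (1.2) is then random.

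## Appendix

### Appendix A: Technical Conditions and a Useful Lemma

The following are the parts of Conditions (C1)–(C5) of Fan et al. (2022) that we need. All bounds are uniform in $i,k,t,n$ and $T$. The letters $C$ and $C_r$ denote constants with the same uniformity, whose values may change from line to line.

**(C1)** The vectors $\epsilon_1,\dots,\epsilon_T$ are iid with mean 0 and covariance $\sigma_0^2I_n$, and $\sup_{\psi\ge1}\psi^{-1}(E|\epsilon_{it}|^\psi)^{1/\psi}\le C$. Every mixed moment of $\epsilon_t$ of total degree at most 8 factorizes over distinct coordinates.

**(C2)** $\|\lambda_0\|_1<1-\varsigma$ for some $\varsigma\in(0,1)$.

**(C3)** $\|W_k\|_*\le C$, and $\|\Delta^{-1}(\lambda)\|_*\le C$ for $\lambda$ in a neighborhood of $\lambda_0$ of fixed radius.

**(C4)** Put $\mathcal I_N=-N^{-1}E\{\partial^2\ell(\theta_0)/\partial\theta\partial\theta^\top\}$ and $\mathcal J_N=N^{-1}\mathrm{var}\{\partial\ell(\theta_0)/\partial\theta\}$. There are symmetric matrices $\mathcal I$ and $\mathcal J$ with $\|\mathcal I_N-\mathcal I\|_F\to0$ and $\|\mathcal J_N-\mathcal J\|\to0$. The smallest eigenvalue of $\mathcal I$ is at least a constant $c>0$.

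**(C5)** $d=o(N^{1/4})$.

The original conditions also impose further eigenvalue bounds near $\theta_0$, and they require $\lambda_0$ to have finitely many nonzero entries. We use neither. If $\lambda_0$ varies with $N$, we take the small constant in $\Theta$ to be half of that in (C2), so that $\lambda_0$ stays away from the boundary.

The joint cumulant of $X_1,\dots,X_r$ is
$$\kappa(X_1,\dots,X_r)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{V\in\pi}E\prod_{q\in V}X_q,\tag{A.1}$$
where $\pi$ runs over the partitions of $\{1,\dots,r\}$. We put $\kappa_r(X)=\kappa(X,\dots,X)$, so that $\kappa_2$ is the variance. We use two textbook facts.

- The joint cumulant is multilinear, and it vanishes if its arguments split into two nonempty independent families (see Féray, 2018, Section 2.2).
- If $EX_N=0$, $\kappa_2(X_N)\to v$ and $\kappa_r(X_N)\to0$ for every $r\ge3$, then $X_N\to_dN(0,v)$. This is the method of moments (Billingsley, 1995, Theorem 30.2), since moments are polynomials in cumulants.

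**Lemma 1.** *Let $\xi=(\xi_1,\dots,\xi_m)^\top$ have independent coordinates with $E\xi_i^{2r}\le K$. For every $m\times m$ matrix $A$,*
$$|\kappa_r(\xi^\top A\xi)|\le C_{r,K}\;m\,\|A\|_*^r .$$

*Proof.* Replacing $A$ by $s(A)$, we may assume that $A$ is symmetric. By multilinearity,
$$\kappa_r(\xi^\top A\xi)=\sum_{i_1,j_1,\dots,i_r,j_r}a_{i_1j_1}\cdots a_{i_rj_r}\;\kappa(\xi_{i_1}\xi_{j_1},\dots,\xi_{i_r}\xi_{j_r}).$$
By (A.1) and Hölder's inequality, each joint cumulant is bounded in terms of $r$ and $K$. By independence, it vanishes unless the edges $\{i_1,j_1\},\dots,\{i_r,j_r\}$ form a connected graph, where loops and repeated edges are allowed.

The edges of a connected graph can be reordered and oriented so that, for each $q\ge2$, the index $i_q$ is one of the $2(q-1)$ earlier indices. There are at most $2^rr!$ such rearrangements, and they preserve the weight $\prod_q|a_{i_qj_q}|$. Now sum the weight over all lists with this property, starting from the last edge. For $q\ge2$, summing over $(i_q,j_q)$ gives a factor of at most $2(q-1)\|A\|_*$. Summing over $(i_1,j_1)$ gives at most $m\|A\|_*$. The connected lists therefore have total weight at most $2^rr!\,(2r)^{r-1}m\|A\|_*^r$. $\square$

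The cumulant $\kappa_r(\xi^\top A\xi)$ depends only on the mixed moments of $\xi$ of degree at most $2r$. Hence, for $r\le4$, Lemma 1 applies to $\epsilon$ and to each $\epsilon_t$ under (C1) alone. In particular,
$$\mathrm{var}(\epsilon^\top A\epsilon)\le CN\|A\|_*^2.\tag{A.2}$$

### Appendix B: Proof of Theorem 1

The proof has three steps: bounding the score and the Hessian, solving the score equation, and proving that the score is asymptotically normal. Write
$$S=\frac1N\frac{\partial\ell(\theta_0)}{\partial\theta},\qquad H(\theta)=-\frac1N\frac{\partial^2\ell(\theta)}{\partial\theta\,\partial\theta^\top}.$$

**Step I.** Let $U_k=W_k\Delta^{-1}(\lambda_0)$ for $k\le d$, and let $U_{d+1}=I_N/(2\sigma_0^2)$. By (C3), $\|U_k\|_*\le C$. Differentiating $\ell$ gives
$$S_k=N^{-1}\{\sigma_0^{-2}\epsilon^\top U_k\epsilon-\mathrm{tr}(U_k)\},\qquad k=1,\dots,d+1.\tag{A.3}$$
Thus $ES=0$, and (A.2) gives $E\|S\|^2\le Cd/N$. Therefore
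$$\|S\|=O_p(\sqrt{d/N})=o_p(\rho).\tag{A.4}$$

On $\mathcal B$ we have $\|\theta-\theta_0\|_1\le\sqrt{d+1}\,\rho\to0$. So, for large $N$, the ball lies in $\Theta$, the bounds of (C3) hold on it, and $\sigma^2\ge\sigma_0^2/2$ there. Put $R(\lambda)=I_N-\sum_{k\le d}(\lambda_k-\lambda_{0k})U_k$, so that $\Delta(\lambda)Y=R(\lambda)\epsilon$. Then
$$N^{-1}\ell(\theta)=a(\theta)-N^{-1}\epsilon^\top Q(\theta)\epsilon,$$
where
$$a(\theta)=\frac{\log|\det\Delta(\lambda)|}{N}-\frac{\log(2\pi\sigma^2)}2,\qquad Q(\theta)=\frac{R(\lambda)^\top R(\lambda)}{2\sigma^2}.$$
Every partial derivative $\partial$ of order 2 or 3 satisfies
$$|\partial a(\theta)|+\|\partial Q(\theta)\|_*\le C\qquad\text{on }\mathcal B.\tag{A.5}$$
For $Q$, this holds because $R$ is affine, and $R$ and its derivatives $-U_k$ are bounded in $\|\cdot\|_*$. For $a$, use $\partial_k\log|\det\Delta|=-\mathrm{tr}(W_k\Delta^{-1})$ and $\partial_k\Delta^{-1}=\Delta^{-1}W_k\Delta^{-1}$. Each derivative of the log-determinant then consists of at most two traces of products of at most three matrices $W_k\Delta^{-1}$, and each trace is $O(N)$ by (C3).

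By (A.2) and (A.5), each entry of $H(\theta_0)$ has variance at most $C/N$. Hence $\|H(\theta_0)-\mathcal I_N\|_F=O_p(d/\sqrt N)$.

By (A.5) again, all third partial derivatives of $N^{-1}\ell$ on $\mathcal B$ are bounded by the single random variable $Z=C(1+\|\epsilon\|^2/N)=O_p(1)$. Each entry of $H(\theta)-H(\theta_0)$ is therefore at most $Z\sqrt{d+1}\,\rho$ in absolute value. With (2.1), (C4) and (C5), this gives
$$\eta:=\sup_{\theta\in\mathcal B}\|H(\theta)-\mathcal I\|_F\le Z(d+1)^{3/2}\rho+O_p(d/\sqrt N)+\|\mathcal I_N-\mathcal I\|_F=o_p(1).\tag{A.6}$$

**Step II.** By (A.4) and (A.6), the event $\{\eta\le c/2,\ \|S\|<c\rho/2\}$ has probability tending to 1. We work on this event. All eigenvalues of $H(\theta)$ are then at least $c/2$ on $\mathcal B$. So $\ell$ is strictly concave there, with a unique maximizer and at most one stationary point.

For $\|u\|\le\rho$, integrating the Hessian along a segment gives
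$$\frac1N\frac{\partial\ell(\theta_0+u)}{\partial\theta}=S-\mathcal Iu+e(u),\qquad\|e(u)\|\le\eta\|u\|.\tag{A.7}$$
The inner product of (A.7) with $u$ is at most $\|u\|(\|S\|-c\|u\|/2)$. This is negative when $\|u\|=\rho$, so the maximizer is interior, and (A.7) vanishes at $\hat u=\hat\theta-\theta_0$. The same inner product bound now gives $\|\hat u\|\le2\|S\|/c=O_p(\sqrt{d/N})$. Finally, (A.7) gives
$$\|\mathcal I\hat u-S\|\le\eta\|\hat u\|=o_p(\sqrt{d/N}),$$
which is (2.2). This proves part (i).

**Step III.** Fix $b\in\mathbb R^M$, and put $X=\sqrt{N/d}\;b^\top DS$. By (2.2) and the Cramér–Wold device, it suffices to show that $X\to_dN(0,b^\top Gb)$. By (A.3),
$$X=N^{-1/2}\{\epsilon^\top A\epsilon-E(\epsilon^\top A\epsilon)\},\qquad A=\sigma_0^{-2}d^{-1/2}\sum_{k=1}^{d+1}(D^\top b)_kU_k .$$
Since $\|D^\top b\|_1\le\sqrt{d+1}\,\|D\|\,\|b\|$, we have $\|A\|_*\le C$. By (C4),
$$\mathrm{var}(X)=d^{-1}b^\top D\mathcal J_ND^\top b\to b^\top Gb.$$

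If the coordinates of $\epsilon$ are independent, Lemma 1 gives $|\kappa_r(X)|\le C_rN^{1-r/2}\to0$ for each $r\ge3$. The method of moments finishes this case.

Suppose instead that $T\to\infty$. Because $A$ is block diagonal, $X=N^{-1/2}\sum_tX_t$, where the $X_t$ are independent centered quadratic forms in the $\epsilon_t$. Lemma 1 with $r=2,4$ gives
$$EX_t^4=\kappa_4(X_t)+3\kappa_2(X_t)^2\le Cn^2,\qquad\text{so}\qquad N^{-2}\sum_tEX_t^4\le C/T\to0.$$
If $b^\top Gb>0$, this is Lyapunov's condition for the central limit theorem (Billingsley, 1995, Theorem 27.3). If $b^\top Gb=0$, then $X\to_p0$ by Chebyshev's inequality. This proves part (ii). $\square$

### Appendix C: Proof of Theorem 2

By (C3) and Theorem 1(i),
$$\max_t\|\hat B_t-B_t\|\le C\|\hat\lambda-\lambda_0\|_1\le C\sqrt d\,\|\hat\theta-\theta_0\|=O_p(d/\sqrt N).\qquad\square$$

### Appendix D: Proofs of Propositions 1 and 2

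For independent $N(0,1)$ errors, the information equality and (A.3) give
$$u^\top\mathcal I_Nu=u^\top\mathcal J_Nu=\frac2N\Big\|s\Big(\sum_{k=1}^{d+1}u_kU_k\Big)\Big\|_F^2.\tag{A.8}$$
In both examples below, $d$ is fixed and the weights consist of finitely many different blocks of fixed size. So (C3) and (C5) hold, and $\mathcal I_N$ and $\mathcal J_N$ converge. Once their limits are shown to be positive definite, the additional eigenvalue bounds in the original (C4) follow by continuity.

**Proof of Proposition 1(i).** Take $n=3$, $d=4$, $T\to\infty$ and independent $N(0,1)$ errors. Label the actors modulo 3, and let $P$ be the permutation matrix with $P_{i,i+1}=1$. Put $p_t=1/2$ for even $t$ and $p_t=3/4$ for odd $t$.

For $k=1,2,3$, let attribute $k$ take the values $0,1,-y_t$ at actors $k,k+1,k-1$, where $y_t=[1+\log\{p_t/(1-p_t)\}]^{1/2}$. Use the threshold $y_t+1/2$. Then row $k$ of $W_k^{(t)}$ has $p_t$ in column $k+1$ and $1-p_t$ in column $k-1$, and the other two rows have 1 in column $k$. Let attribute 4 be constant, so that $W_4^{(t)}=(P+P^\top)/2$.

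For $v=(1,1,1,-3)^\top/12$, we have $\|v\|_1=1/2$ and
$$K_t:=\sum_{k=1}^4v_kW_k^{(t)}=\frac{p_t-1/2}{12}\,(P-P^\top).$$
This matrix is skew-symmetric. Hence both $\lambda_0=v$ and $\lambda_0=-v$ give independent responses $Y_t\sim N\{0,(I_3-K_t^2)^{-1}\}$.

It remains to check that $\mathcal I=\mathcal J$ is positive definite at $\lambda_0=\pm v$. If $u^\top\mathcal Iu=0$, then (A.8) shows that
$$\sum_{k=1}^4u_kW_k^{(t)}(I_3\mp K_t)^{-1}+\frac{u_5}{2}I_3$$
has zero symmetric part for both parities of $t$. For even $t$ we have $K_t=0$. The diagonal entries then give $u_5=0$, and the other entries give $\tfrac32(u_k+u_l)+u_4=0$ for $1\le k<l\le3$. Hence $(u_1,\dots,u_4)^\top=xv$ for some scalar $x$. For odd $t$, the symmetric part is now $\pm xK_t^2(I_3-K_t^2)^{-1}$, which vanishes only if $x=0$. Thus $u=0$. $\square$

**Proof of Proposition 1(ii).** We use a parity construction in the spirit of Pruss (1998). Take $T=d=1$, $\lambda_0=0$, $\sigma_0^2=1$ and $n=18m$. Let $W_1$ exchange actors $2i-1$ and $2i$, which corresponds to a discrete attribute with classes of size two. Divide the pairs into nine groups of $m$ pairs, and put
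$$\zeta_g=m^{-1/2}\sum_{i\text{ in group }g}\epsilon_{2i-1}\epsilon_{2i},\qquad g=1,\dots,9.$$
Give $\epsilon$ the density $1+\prod_{g=1}^9\mathrm{sgn}(\zeta_g)$ with respect to $N(0,I_n)$.

Under $N(0,I_n)$ the nine signs are independent with mean 0. Hence any eight groups keep their standard normal law, and (C1) holds. The matrices $\mathcal I_N$ and $\mathcal J_N$ involve moments of degree at most 4 only. So (A.8) still applies and gives $\mathcal I=\mathcal J=\mathrm{diag}(2,1/2)$. By (2.2),
$$2\sqrt n\,\hat\lambda=n^{-1/2}\epsilon^\top W_1\epsilon+o_p(1)=\frac{\sqrt2}3\sum_{g=1}^9\zeta_g+o_p(1).$$

Under $N(0,I_n)$, the vector $(\zeta_g)$ converges in law to $N(0,I_9)$. The density factor is bounded and almost everywhere continuous in $(\zeta_g)$. Under our law, the vector therefore converges to a vector $z$ with density $1+\prod_g\mathrm{sgn}(z_g)$ relative to $N(0,I_9)$. In the expansion of $E(\sum_gz_g)^9$, only the terms containing all nine coordinates survive. This moment thus equals $9!\,(2/\pi)^{9/2}\ne0$, so the limit is not centered normal. $\square$

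**Proof of Proposition 2.** We use the reparametrization of Olsen (1978), which Liu et al. (2022) applied to spatial autoregressions. Put $\tau=1/\sigma$ and $\gamma=\lambda/\sigma$. Then $\Theta$ becomes the convex set $\{\|\gamma\|_1<(1-\varsigma)\tau\}$.

Symmetric row-normalized weights satisfy $\|W_k\|\le1$, so $L=\tau I_N-\sum_k\gamma_kW_k$ is positive definite on this set. Up to a constant, $\ell=\log\det L-\|LY\|^2/2$, which is concave in $(\gamma,\tau)$. By Theorem 1(i), $\hat\theta$ is a strict local maximizer with probability tending to 1. A strict local maximizer of a concave function is its unique global maximizer. $\square$
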